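# Self-Confirming Models on the Policy Improvement Path

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A value equivalent model is required to predict values, not transitions [10]. Matching the values of all deterministic policies suffices for optimal planning [9], but there are exponentially many of them. Building on the value-improvement path of [6], Zhang, Wang and Zhao [17] match only the policies produced by model-based policy gradient. They treat model fitting as online learning and argue that small regret leads to an optimal policy.

In this scheme the model generates the policies on which it is tested. In this work, we ask whether a model can predict its whole improvement path correctly and still lead the agent to a bad policy.

We first show that it can, so zero regret does not imply convergence. For natural policy gradient (NPG), the cause is a *resonance*: one action gap of the model equals a sum of other gaps. Without resonance, predicting just the scalar learning curve guarantees an optimal limit. Conversely, every resonance can produce a failure if the environment may have more states than the model. We then show that for almost every model with $S$ states and $A$ actions, the values of any $SA$ iterates determine the entire MDP. No smaller set of policies does so.

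These results suggest choosing at random among the models that fit the past. For a convex class with $d$ parameters, we prove that this works almost surely in *every* environment of the class. The model is refuted at most $d$ times. With one gradient step per round, the average suboptimality is $O(d\log T/T)$, compared with the $T^{-1/2}$ rate sought in [17]. When values are inexact, NPG can need precision exponential in the effective horizon. We show that a log-barrier planner needs only polynomial precision and $\tilde O(d)$ executed policies.

Failures of certainty equivalence are classical [5], and our term for them comes from game theory [7]. The standard remedies are optimism [11, 3] and exploratory transition data [16]. We use neither, and observe only state values. Equal values at a single policy are known not to imply equal gradients [18], whereas our question concerns an entire path. Recent identifiability results use many goals or reward functions [12, 4], while ours uses one reward and one run. Drawing a random consistent model is a form of posterior sampling, whose guarantees in [14] average over a prior on environments. Ours hold for each environment. The idea that curvature can replace optimism appears in [1] for linear bandits.

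## 2 Self-Confirming Models

Consider finite MDPs with $S$ states, $A\ge2$ actions and discount $\gamma\in(0,1)$. Let $\Gamma=1/(1-\gamma)$. All norms are sup norms. A model $f=(r_f,P_f)$ has Bellman operators $\mathcal T^f_\pi$ and values $V_f^\pi,Q_f^\pi,V_f^*$. We drop the subscript for the environment $f^*$. With an exact critic, the $H$-step loss of [9, 17] is

$$\mathcal L_\pi(f)=\big\|V^\pi-(\mathcal T^f_\pi)^HV^\pi\big\|.$$

Since Bellman operators are contractions, for every $H\ge1$,

$$\mathcal L_\pi(f)=0\iff V_f^\pi=V^\pi\iff \mathcal T^f_\pi V^\pi=V^\pi. \tag{1}$$

The *path* $\pi_t=\pi_t(f)$ of a model is obtained by running exact softmax NPG inside it, with step size $\eta>0$:

$$\pi_0\text{ uniform},\qquad \pi_{t+1}(a|s)\propto\pi_t(a|s)\exp\big(\eta Q_f^{\pi_t}(s,a)\big).$$

**Fact 1.** *([2], Theorem 5.3, whose step size is our $(1-\gamma)\eta$.) If rewards lie in $[0,1]$, then at every state and for all $t\ge1$,*

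$$V_f^{\pi_t(f)}\ge V_f^*-\epsilon_t,\qquad \epsilon_t=\frac1t\Big(\frac{\Gamma\log A}{\eta}+\Gamma^2\Big).$$

By rescaling, the values converge to $V_f^*$ for arbitrary real rewards.

Call $f$ *self-confirming* if $\mathcal L_{\pi_t(f)}(f)=0$ for all $t$. A learner that follows the leader can keep such a model forever, with zero regret.

**Proposition 1.** *There are a three-state environment and a model, with state-dependent action sets, such that the model is self-confirming for every $\eta$ and its path converges to a suboptimal policy. The model has a unique optimal policy, and its action gaps are $1,2,3$.*

*Proof.* See Appendix 6.1. □

In this example the loss is zero while the policy gradient is biased. Hence the bias bound in Proposition 2 of [17] cannot hold with a norm over states alone.

## 3 What the Path Determines

### 3.1 Learning Curves

Let the model have a unique optimal policy $\bar\pi$, which plays $\bar a_s$ at $s$. Its gaps are

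$$\Delta_i=V_f^*(s)-Q_f^{\bar\pi}(s,a)>0,\qquad i=(s,a),\ a\ne\bar a_s.$$

The gaps are *resonant* if some $\Delta_i$ is a sum of one or more gaps $\Delta_j$ with $j\neq i$, repetitions allowed. This condition involves only the model.

A model may be smaller than its environment, so in this subsection we allow *aliasing*. The environment is any finite MDP whose states are labeled by model states, and a policy sees only the label. Let $J(\pi)$ be the expected return in the environment. Let $J_f(\pi)$ be the expected return in the model, from an initial distribution with full support.

**Theorem 1.** *Suppose $J(\pi_t)=J_f(\pi_t)$ for infinitely many $t$.*

*(a) If the gaps are not resonant, then $J$ and $J_f$ have the same gradient on the set of policies at $\bar\pi$, and $\bar\pi$ is a strict local maximum of $J$. If the labeling is a bijection, then $\bar\pi$ is the unique optimal policy of the environment.*

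*(b) If the gaps are linearly independent over $\mathbb Q$, then $J(\pi)=J_f(\pi)$ for every policy $\pi$.*

*Conversely, every resonant table of gaps belongs to some model for which there is an aliased environment with the following properties: $J(\pi_t)=J_f(\pi_t)$ for all $t$ and $\eta$, and $J$ has a positive derivative at $\bar\pi$ in a feasible direction.*

*Proof.* See Appendix 6.2. □

Thus a table of gaps guarantees that a correctly predicted learning curve ends at a local optimum if and only if it is not resonant. Proposition 1 shows that the resonance $3=1+2$ does harm even without aliasing, and even when the values of all states are checked.

The hypothesis of (b) holds for almost every model. Indeed, once the transitions and the rewards of $\bar\pi$ are fixed, each gap is a constant minus its own reward.

The gaps are known to govern the exponential convergence of NPG [13]. Our proof uses a finer property: near its limit, NPG is exactly linear in suitable analytic coordinates. We obtain these coordinates from the classical product construction of Koenigs.

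### 3.2 Finitely Many Policies

We return to environments on the model's own state space, and to the loss (1).

**Theorem 2.** *Fix $\gamma$, $\eta$ and any set $\mathcal I$ of $SA$ nonnegative integers. For Lebesgue-almost every model $f$, the only environment with $\mathcal L_{\pi_t(f)}(f)=0$ for all $t\in\mathcal I$ is $f$ itself.*

*On the other hand, for any model with positive transition probabilities and any $SA-1$ policies, there is a different MDP in which those policies have the same values.*

*Proof.* See Appendix 6.3. □

The two MDPs can exchange roles here. In almost every environment, the proper value equivalence class therefore collapses to the true model after exactly $SA$ iterates of NPG. No choice of policies makes it collapse sooner.

## 4 Following a Random Leader

A fitted model satisfies exact equations, so it need not be generic in the sense of Section 3. We now show that it is enough to be generic among the leaders.

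From here on, $\mathcal F\subset\mathbb R^d$ is compact and convex, with $d\ge1$. The map $f\mapsto(r_f,P_f)$ is affine, every $f\in\mathcal F$ gives an MDP with rewards in $[0,1]$, and $f^*\in\mathcal F$. This covers tabular and linear mixture models. By (1), the models with zero loss on given policies form a compact convex set containing $f^*$. Measure on such a set means Lebesgue measure on its affine hull, or unit mass if the set is a point.

**Algorithm 1** Follow a Random Leader

> Initialize $\mathcal K=\mathcal F$.
>
> **repeat**
>
> 1. Draw $f$ from any density on $\mathcal K$.
> 2. **for** $t=k,2k,\dots$ **do**
>    - Execute $\pi=\pi_t(f)$ and observe $V^\pi$.
>    - Set $\mathcal K\leftarrow\{g\in\mathcal K:\mathcal L_\pi(g)=0\}$.
>    - If $f\notin\mathcal K$, declare $f$ *refuted* and return to step 1.

Each new model restarts from the uniform policy. The next lemma says that a random model which is right about its own path is also right about the environment's path, although that path is never executed.

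**Lemma 1.** *Let $\mathcal K\subseteq\mathcal F$ be compact and convex, with $f^*\in\mathcal K$. For almost every $f\in\mathcal K$ and every $t$,*

$$\mathcal L_{\pi_t(f)}(f)=0\quad\Longrightarrow\quad\mathcal L_{\pi_t(f^*)}(f)=0.$$

**Theorem 3.** *For every $f^*\in\mathcal F$, Algorithm 1 refutes at most $d$ models, and its total loss on the executed policies is at most $d\Gamma$. Almost surely, every executed policy $\pi_t(f)$ that does not refute $f$ is $2\epsilon_t$-optimal at all states. The first $n$ executed policies therefore satisfy*

$$\sum_{j=1}^n\big\|V^*-V^{\pi^{(j)}}\big\|\le d\Gamma+2(d+1)\epsilon_k(1+\log n).$$

*Proof.* See Appendix 6.4. □

For $k\ge2\epsilon_1/\epsilon$, the algorithm finds and recognizes an $\epsilon$-optimal policy within $d+1$ executions. The bounds contain no distribution mismatch coefficient, and they depend on $S$ only through $d$.

The proof uses that $\pi_t(f)$ is analytic in $f$, and the conclusion fails for exact planning. Take one state and two actions with rewards $f$ and $3/4$. Let $f^*=1$, and draw $f$ uniformly from $[0,1]$. Whenever $f\le1/2$, an exact planner selects the wrong action and predicts its value correctly. So does projected gradient ascent once $k$ is large enough.

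## 5 Inexact Values

So far the values have been exact. For NPG this cannot be relaxed to polynomial precision, even if the model is random and every iterate is checked.

**Proposition 2.** *Let $\eta=1$, and let $\Gamma\ge2$ be an integer. There is a class $\mathcal F=[0,1]$ with $f^*=1$ such that every $f\le1/2$ satisfies*

$$\sup_t\big\|V_f^{\pi_t(f)}-V^{\pi_t(f)}\big\|\le3e^{-\Gamma/32},\qquad \lim_{t\to\infty}\big\|V^*-V^{\pi_t(f)}\big\|\ge\tfrac1{16}.$$

*Proof.* See Appendix 6.5. □

Softmax makes a rejected action exponentially rare, so errors about that action become invisible. We therefore plan with the log barrier, which is also used in [2]. For action distributions $p$ and $q\in\mathbb R^A$, define

$$R(p)=\mu\sum_a\log(Ap_a)\le0,\qquad \Omega(q)=\max_p\,\{\langle p,q\rangle+R(p)\}.$$

Given $\epsilon\in(0,1]$, let $\mu\in(0,1/A)$ be the unique solution of

$$A\mu\Big(1+\log\frac{2\Gamma}{A\mu}\Big)=\frac\epsilon\Gamma. \tag{2}$$

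Let $\mathcal B^f_\pi W=\mathcal T^f_\pi W+R(\pi)$, where $R$ is applied at each state. The true regularized value $W^\pi$ is the fixed point of $\mathcal B^{f^*}_\pi$. The map $W\mapsto\Omega(r_f+\gamma P_fW)$ is a $\gamma$-contraction. Its fixed point $W_f$ is the optimal regularized value of $f$, attained by the policy $\pi_f=\nabla\Omega(r_f+\gamma P_fW_f)$ [8].

**Lemma 2.** *Let $f$ be uniform on a compact convex set $\mathcal K$ with $f^*\in\mathcal K\subseteq\mathcal F$. For every $\tau>0$,*

$$\Pr\big(\|W^{\pi_f}-W_f\|\le\tau\ \text{ and }\ \|W_f-W_{f^*}\|>\epsilon\big)\le\frac{10^5\,d\,\Gamma^{14}}{\mu^4\epsilon^5}\,\tau .$$

*Proof.* See Appendix 6.6. □

Suppose that executing $\pi$ returns a vector $\tilde W$ with $\|\tilde W-W^\pi\|\le\alpha$, where $\alpha\in(0,1]$. The error may be adversarial. Starting from $\mathcal K=\mathcal F$, repeat the following round.

1. Draw $f$ uniformly from $\mathcal K$ and execute $\pi=\pi_f$.
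2. If $\|\tilde W-W_f\|\le10d\Gamma\alpha$, return $\pi$.
3. Otherwise set $\mathcal K\leftarrow\{g\in\mathcal K:\|\mathcal B^g_\pi\tilde W-\tilde W\|\le2\alpha\}$.

**Theorem 4.** *For every $f^*\in\mathcal F$, this procedure stops within $N=1+d\log_2(2\Gamma/\alpha)$ rounds. Its output satisfies $V^\pi\ge V^*-3\epsilon$ at all states, except with probability at most*

$$2\cdot10^6\,N d^2\,\Gamma^{15}\mu^{-4}\epsilon^{-5}\,\alpha .$$

*Proof.* See Appendix 6.7. □

Hence a precision $\alpha$ that is inverse polynomial in $d,A,\Gamma,1/\epsilon$ and $1/\delta$ gives failure probability $\delta$. The guarantee concerns the unregularized value, but the critic must estimate the regularized one. We have not optimized the exponents.

## 6 Proofs

### 6.1 Proof of Proposition 1

*Proof.* Let $\gamma=4/5$. In both MDPs, state $z$ is absorbing and has one action, with reward $0$. State $s'$ is absorbing and has two actions, with rewards $0$ and $-1$. State $s$ has three actions:

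| Action | Model: reward, next state | Environment: reward, next state |
|---|---|---|
| $a_0$ | $0,\ z$ | $0,\ z$ |
| $a_1$ | $-2,\ z$ | $-2,\ s'$ |
| $a_2$ | $-3,\ z$ | $1,\ s'$ |

Put $x=e^{-\eta t}$. At $s'$, the policy $\pi_t$ plays the worse action with probability $p=x/(1+x)$, so $V^{\pi_t}(s')=-5p$ in both MDPs. At $s$,

$$\pi_t(\cdot|s)\propto(1,x^2,x^3),\qquad Q^{\pi_t}(s,\cdot)-Q_f^{\pi_t}(s,\cdot)=\big(0,\,-4p,\,4(1-p)\big).$$

These vectors are orthogonal because $p=x(1-p)$. Thus the values agree at every state. However, $V^{\pi_t}(s)\to0$, while $V^*(s)=1$. □

### 6.2 Proof of Theorem 1

*Proof.* Use the coordinates $x_i=\pi(a|s)/\pi(\bar a_s|s)$, in which $\bar\pi$ is the origin. Let $x(t)$ represent $\pi_t$. Its entries are positive. They tend to zero by Fact 1, because

$$V_f^*(s)-V_f^\pi(s)\ge\sum_{a\neq\bar a_s}\pi(a|s)\Delta_{(s,a)}.$$

*Linearization.* Values are rational in $x$ and holomorphic near $0$. One NPG step is therefore a map

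$$\Phi(x)_i=e^{-\eta\Delta_i}\,x_i\,u_i(x),$$

where $u_i$ is holomorphic near $0$ and $u_i(0)=1$. On a small complex polydisc we have $\|\Phi(x)\|\le c\|x\|$ with $c<1$, and $|u_i(x)-1|\le C\|x\|\le1/2$. Hence the product in

$$y_i(x)=x_i\prod_{t\ge0}u_i\big(\Phi^t(x)\big)$$

converges uniformly to a holomorphic function without zeros. We have $Dy(0)=I$ and $y_i(\Phi(x))=e^{-\eta\Delta_i}y_i(x)$. So $y$ is a local coordinate system in which NPG is linear.

*Expansion.* Near the origin, write $F=J-J_f$ as an absolutely convergent series $\sum_n c_ny^n$ over nonnegative multi-indices $n$. Take $t_0$ large and put $b=y(x(t_0))$. No entry of $b$ is zero. For $t\ge0$,

$$F\big(x(t_0+t)\big)=\sum_\omega C_\omega e^{-\eta\omega t},\qquad C_\omega=\sum_{n:\langle n,\Delta\rangle=\omega}c_nb^n .$$

Only finitely many $n$ have $\langle n,\Delta\rangle$ below any given bound. If some $C_\omega$ is nonzero, take the smallest such $\omega$. Dominated convergence gives $e^{\eta\omega t}F(x(t_0+t))\to C_\omega\ne0$. This contradicts the vanishing of $F(x(t))$ for infinitely many $t$. Thus every $C_\omega$ is zero.

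*Part (a).* Without resonance, the exponent $\Delta_i$ arises only from the $i$-th unit multi-index. Its coefficient therefore vanishes, and $\nabla F(0)=0$. Let $\nu$ and $\nu_f$ be the unnormalized discounted state occupancies of $\bar\pi$ in the environment and the model. By the policy gradient theorem, for $i=(s,a)$,

$$\partial_iJ(0)=\partial_iJ_f(0)=-\nu_f(s)\Delta_i<0 .$$

Policies correspond to $x\ge0$, so $\bar\pi$ is a strict local maximum. If the labeling is a bijection, we also have $\partial_iJ(0)=\nu(s)\big(Q^{\bar\pi}(s,a)-V^{\bar\pi}(s)\big)$. Every action other than $\bar a_s$ then has negative true advantage, so $\bar\pi$ is the unique optimal policy.

*Part (b).* All exponents $\langle n,\Delta\rangle$ are distinct, so every $c_n$ vanishes. The rational function $F$ is zero near the origin, and hence on the positive orthant. Continuity extends this to all policies.

*Converse.* Suppose $\Delta_{(s,a)}=\sum_{j=1}^m\Delta_{(s_j,a_j)}$ with each $(s_j,a_j)\ne(s,a)$. Take a model whose transitions do not depend on the action. Give the designated optimal actions reward $0$, and give each other pair $i$ reward $-\Delta_i$. This model has the prescribed gaps, and $x_i(t)=e^{-\eta t\Delta_i}$. The polynomial

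$$G(\pi)=\pi(a|s)\prod_{j=1}^m\pi(\bar a_{s_j}|s_j)-\pi(\bar a_s|s)\prod_{j=1}^m\pi(a_j|s_j)$$

equals $x_{(s,a)}-\prod_jx_{(s_j,a_j)}$ times a factor that is $1$ at the origin. It therefore vanishes along the path, and $\partial_{(s,a)}G(0)=1$.

Let the environment start in one of three components, with equal probabilities. The first is a copy of the model, with its initial distribution and with tripled rewards. The other two are chains of new states labeled $s,s_1,\dots,s_m$.

- In the first chain, the actions $a,\bar a_{s_1},\dots,\bar a_{s_m}$ advance, and the last one pays $3C\gamma^{-m}$.
- In the second chain, the actions $\bar a_s,a_1,\dots,a_m$ advance, and the last one pays $-3C\gamma^{-m}$.

All other rewards in the chains are zero. Any other action, or the end of a chain, leads to a sink with zero reward. Then $J=J_f+CG$. The learning curves agree, and $\partial_{(s,a)}J(0)>0$ for large $C$. □

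### 6.3 Proof of Theorem 2

*Proof.* Write $\delta r=r_{f^*}-r_f$ and $\delta P=P_{f^*}-P_f$. The rows of $\delta P$ sum to zero. Hence $V^\pi=V_f^\pi$ if and only if, for every $s$,

$$\sum_a\pi(a|s)\Big[\delta r(s,a)+\sum_{s'\ne s}\gamma\,\delta P(s'|s,a)\big(V_f^\pi(s')-V_f^\pi(s)\big)\Big]=0. \tag{3}$$

For fixed $s$, this is one homogeneous equation in the $SA$ unknowns $\delta r(s,a)$ and $\gamma\,\delta P(s'|s,a)$. With $SA-1$ policies there is a nonzero solution. A small multiple of it keeps positive transition probabilities positive. This proves the second claim.

For the first claim, let $M_s(f)$ be the square matrix of the equations (3) for $\pi_t(f)$, $t\in\mathcal I$. Its determinant is real analytic on the connected set of models with real rewards and positive transitions. A nonzero analytic function vanishes only on a null set. It thus suffices to find, for each $s$, one model with $\det M_s\ne0$.

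Take uniform transitions. Then $\pi_t(a|s')\propto e^{\eta t\,r_f(s',a)}$. Up to a term common to all states, $V_f^{\pi_t}(s')$ equals

$$v_{s'}(t)=\sum_a\pi_t(a|s')r_f(s',a).$$

Number the actions $0,\dots,A-1$, and number the states other than $s$ by $1,\dots,S-1$. Set $r_f(s,a)=\xi a$. After rescaling the rows, the columns of $M_s$ are the functions

$$e^{\eta\xi ta}\qquad\text{and}\qquad e^{\eta\xi ta}\big(v_j(t)-v_s(t)\big).$$

For $\xi\neq0$, invertible column operations replace $e^{\eta\xi ta}$ by $\big((e^{\eta\xi t}-1)/(\eta\xi)\big)^a$. As $\xi\to0$, the columns tend to $t^a$ and $t^av_j(t)$. It suffices to make this limiting matrix nonsingular.

Fix $z\in(0,1)$. At state $j$, give one action reward $0$ and all the others reward $(j\log z)/\eta$. Then $v_j$ is a nonzero multiple of

$$w_j(t)=\frac{z^{jt}}{1+(A-1)z^{jt}}.$$

Put $w_0=1$. Laplace expansion along the $S$ blocks of columns gives

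$$\det\big[t^aw_j(t)\big]=\sum_{(I_0,\dots,I_{S-1})}\pm\prod_{j=0}^{S-1}\Big(\operatorname{Vand}(I_j)\prod_{t\in I_j}w_j(t)\Big).$$

The sum is over ordered partitions of $\mathcal I$ into sets of size $A$, and each Vandermonde determinant $\operatorname{Vand}(I_j)$ is nonzero.

As $z\to0$, each term is asymptotic to a nonzero constant times $z^{\sum_j j\sum_{t\in I_j}t}$. If $i<j$, $t\in I_i$, $t'\in I_j$ and $t<t'$, then exchanging $t$ and $t'$ strictly lowers this exponent. The minimum is therefore attained by exactly one partition, which gives the largest times to $I_0$, the next largest to $I_1$, and so on. Its term dominates for small $z$, so the determinant is nonzero. □

### 6.4 Proofs of Lemma 1 and Theorem 3

*Proof of Lemma 1.* The claim is trivial if $\mathcal K=\{f^*\}$. Otherwise fix $t$ and define

$$\rho(f,\pi)=\mathcal T^f_\pi V^\pi-V^\pi .$$

This is affine in $f$ and vanishes at $f^*$ for every $\pi$. The map $f\mapsto\pi_t(f)$ is real analytic on a neighborhood of $\mathcal F$, since there $I-\gamma P_f^\pi$ is invertible for all policies $\pi$. Hence $f\mapsto\rho(f,\pi_t(f))$ is analytic as well.

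If its zero set in $\mathcal K$ is null, then (1) shows that the premise of the lemma fails almost everywhere. Otherwise the map vanishes on all of $\mathcal K$. In that case, take any $f\in\mathcal K$ and put $f_\lambda=f^*+\lambda(f-f^*)$. For $\lambda\in(0,1]$,

$$0=\rho\big(f_\lambda,\pi_t(f_\lambda)\big)=\lambda\,\rho\big(f,\pi_t(f_\lambda)\big).$$

Dividing by $\lambda$ and letting $\lambda\to0$ gives $\rho(f,\pi_t(f^*))=0$. By (1), this is the conclusion. A countable union over $t$ finishes the proof. □

*Proof of Theorem 3.* A refutation intersects $\mathcal K$ with an affine subspace that contains $f^*$ but not $f$. The dimension of $\mathcal K$ therefore drops, which can happen at most $d$ times. Only refutations have nonzero loss, and each loss is at most $\Gamma$.

Condition on the history before a draw, and apply Lemma 1 to the current $\mathcal K$. Almost surely, whenever $\pi_t(f)$ does not refute $f$, two applications of Fact 1 give

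$$V^{\pi_t(f)}=V_f^{\pi_t(f)}\ge V_f^*-\epsilon_t\ge V_f^{\pi_t(f^*)}-\epsilon_t=V^{\pi_t(f^*)}-\epsilon_t\ge V^*-2\epsilon_t .$$

At most $d+1$ models are drawn. The policies that do not refute a given model contribute at most $\sum_{j\le n}2\epsilon_{jk}\le2\epsilon_k(1+\log n)$ to the sum. The refuting policies contribute at most $d\Gamma$ in total. □

### 6.5 Proof of Proposition 2

*Proof.* Let $n=\Gamma$, so that $\gamma^n\ge1/4$. Take a chain of states $n,\dots,1$ and a sink with zero reward. At state $j$, one action advances to $j-1$ and the other enters the sink. Advancing from state $1$ pays $1$ and enters the sink. All other rewards in the chain are zero.

One further state $s$ has two actions. The safe action pays $3\gamma^n/4$ and enters the sink. The risky action pays $0$, and enters state $n$ with probability $f$ and the sink otherwise.

Let $q_j(t)$ be the action value of advancing at $j$ under $\pi_t(f)$, and put $q_{n+1}(t)=\gamma V^{\pi_t(f)}(n)$. Let $\theta_j(t)=\sum_{u<t}q_j(u)$, and let $\sigma$ be the logistic function. Then $q_1=1$ and $q_{j+1}=\gamma\sigma(\theta_j)q_j$. Since $\sigma$ is increasing,

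$$\theta_{j+1}(t)\le\int_0^{\theta_j(t)}\sigma(u)\,du=\log\frac{1+e^{\theta_j(t)}}2 .$$

Thus $e^{\theta_{j+1}}-1\le(e^{\theta_j}-1)/2$, and $q_{n+1}(t)\le\theta_{n+1}(t+1)\le2^{-n}e^{t+1}$.

The model and the environment have different values only at $s$. There the difference is at most $\pi_t(\text{risky}|s)\,q_{n+1}(t)$. For $t\le n/2$, this is at most $2^{-n}e^{n/2+1}\le3e^{-n/32}$.

For $f\le1/2$, the model always prefers the safe action by at least $\gamma^n/4\ge1/16$. Hence $\pi_t(\text{risky}|s)\le e^{-t/16}$, which covers $t>n/2$. Finally, $V^{\pi_t(f)}(s)\to3\gamma^n/4$, while $V^*(s)=\gamma^n$. □

### 6.6 Proof of Lemma 2

*Proof.* We first record the curvature of $\Omega$. The maximizer $p=\nabla\Omega(q)$ satisfies

$$p_a=\frac{\mu}{c-q_a},\qquad c=\langle p,q\rangle+A\mu. \tag{4}$$

In particular, $p_a\ge\mu/(2\Gamma)$ when $q\in[0,\Gamma]^A$. Differentiating $p_a=\mu/(c-q_a)$ subject to $\sum_ap_a=1$ gives

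$$e^\top\nabla^2\Omega(q)\,e=\frac1\mu\min_{b\in\mathbb R}\sum_ap_a^2(e_a-b)^2.$$

Write $\operatorname{osc}(e)=\max_ae_a-\min_ae_a$. For $q\in[0,\Gamma]^A$, it follows that

$$e^\top\nabla^2\Omega(q)\,e\ge\frac{\mu\operatorname{osc}(e)^2}{8\Gamma^2},\qquad \big|e^\top\nabla^2\Omega(q)\,e'\big|\le\frac{\|e\|\,\|e'\|}{\mu}. \tag{5}$$

Also $0\le W_f\le\Gamma$, because $R\le0$ with equality at the uniform policy.

*Reduction to a ray.* We may assume that $\mathcal K$ has dimension $n\ge1$. Write $f=f^*+\lambda(g-f^*)$, where $g$ is the last point of $\mathcal K$ on the ray from $f^*$ through $f$. Given $g$, the variable $\lambda$ has density $n\lambda^{n-1}\le d$ on $[0,1]$. Fix $g$, and let $E$ be the set of $\lambda$ for which the event in the lemma occurs. It suffices to bound the length of $E$.

Let $W_\lambda$ and $\pi_\lambda$ be the optimal regularized value and policy of the model at $\lambda$, and let $Q_\lambda$ be its action values. Define

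$$e_\lambda=(r_g-r_{f^*})+\gamma(P_g-P_{f^*})W_\lambda,\qquad h_\lambda(s)=\langle\pi_\lambda(\cdot|s),e_\lambda(s,\cdot)\rangle .$$

Then $\|e_\lambda\|\le\Gamma$. Put $\kappa=\epsilon/\Gamma$ and $\beta=2\tau\Gamma/\kappa$. We may assume $\beta\le\kappa/2$, since otherwise the claimed bound exceeds one.

*One point of $E$.* Let $\lambda\in E$. Contraction and the $1$-Lipschitz property of $\Omega$ give

$$\epsilon<\|W_\lambda-W_0\|\le\Gamma\big\|\Omega(Q_\lambda-\lambda e_\lambda)-\Omega(Q_\lambda)\big\|\le\Gamma\lambda\|e_\lambda\| .$$

Hence $\|e_\lambda\|>\kappa$ and $\lambda>\kappa/\Gamma$. Moreover,

$$\lambda\|h_\lambda\|=\big\|\mathcal B^{f^*}_{\pi_\lambda}W_\lambda-W_\lambda\big\|\le2\|W^{\pi_\lambda}-W_\lambda\|\le2\tau,$$

so $\|h_\lambda\|\le\beta$. Some state $s$ therefore has $\operatorname{osc}(e_\lambda(s,\cdot))\ge\kappa/2$.

*Two points of $E$.* Suppose also that $\lambda'=\lambda+x\in E$. Contraction in the model at $\lambda'$, Taylor's formula and (5) give

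$$w:=\|W_{\lambda'}-W_\lambda\|\le\Gamma\big\|\Omega(Q_\lambda+xe_\lambda)-\Omega(Q_\lambda)\big\|\le\Gamma\Big(|x|\beta+\frac{x^2\Gamma^2}{2\mu}\Big).$$

The vector $Q_\lambda+xe_\lambda$ is the backup of $W_\lambda$ in the model at $\lambda'$. Its entries thus lie in $[0,\Gamma]$, and it is within $w$ of $Q_{\lambda'}$.

Work at the state $s$, and put $p=\nabla\Omega(Q_\lambda+xe_\lambda)$ and $m=\mu\kappa^2/(32\Gamma^2)$. Integrating (5) along segments gives

$$|\langle p-\pi_\lambda,e_\lambda\rangle|\ge m|x|,\qquad |\langle\pi_{\lambda'}-p,e_\lambda\rangle|\le\frac{\Gamma w}\mu .$$

We also have $|\langle\pi_{\lambda'},e_{\lambda'}-e_\lambda\rangle|\le2w\le\Gamma w/\mu$. These three inner products sum to $h_{\lambda'}(s)-h_\lambda(s)$, whose absolute value is at most $2\beta$. Therefore

$$m|x|\le2\beta+\frac{2\Gamma^2\beta|x|}{\mu}+\frac{\Gamma^4x^2}{\mu^2}\le3\beta+\frac{2\Gamma^4x^2}{\mu^2},$$

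where the last step uses $2ab\le a^2+b^2$ and $\beta\le1$.

Let $\ell=m\mu^2/(4\Gamma^4)\le1$. By the last display, two points of $E$ within distance $\ell$ are in fact within distance $6\beta/m$. Cover $[0,1]$ by at most $2/\ell$ intervals of length $\ell$. Then

$$|E|\le\frac{12\beta}{m\ell}=\frac{98304\,\Gamma^{14}}{\mu^4\epsilon^5}\,\tau .$$

Multiplying by the density bound $d$ proves the lemma. □

### 6.7 Proof of Theorem 4

*Proof.* Let $q\in[0,\Gamma]^A$ and $p=\nabla\Omega(q)$. By (4),

$$\langle p,q\rangle\ge\max_aq_a-A\mu,\qquad R(p)\ge-A\mu\log\frac{2\Gamma}{A\mu}.$$

By (2), it follows that $\Omega(q)\ge\max_aq_a-\epsilon/\Gamma$ and $R(p)\ge-\epsilon/\Gamma$. Hence

$$W_{f^*}\ge V^*-\epsilon,\qquad -1\le W^{\pi_f}\le\Gamma,\qquad\|\tilde W\|\le2\Gamma. \tag{6}$$

The true model has residual $\|\mathcal B_\pi^{f^*}\tilde W-\tilde W\|\le2\alpha$, so it is never removed from $\mathcal K$.

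*Number of rounds.* We use a volume version of the eluder argument [15]. Suppose round $j$ does not stop, and let $f_j$ be its model. Since $W_{f_j}$ is the fixed point of $\mathcal B_\pi^{f_j}$, some state $s$ satisfies $|(\mathcal B_\pi^{f_j}\tilde W-\tilde W)(s)|>10d\alpha$. Define a linear functional by

$$\phi_j(g-f^*)=\big(\mathcal B^g_\pi\tilde W-\mathcal B^{f^*}_\pi\tilde W\big)(s).$$

Then $|\phi_j(f_j-f^*)|\ge8d\alpha$, whereas $|\phi_i(f_j-f^*)|\le4\alpha$ for $i<j$.

Let $C_0$ be the convex hull of $\pm(\mathcal F-f^*)$. Measure volume in its span, which has dimension $n\le d$. Put

$$C_j=\{v\in C_{j-1}:|\phi_j(v)|\le4\alpha\}.$$

The body $C_{j-1}$ is symmetric and contains $\pm(f_j-f^*)$. By the Brunn–Minkowski inequality, its section by $\{\phi_j=0\}$ is the largest among parallel sections. Comparing the slab $C_j$ with the double cone over that section gives

$$\frac{\operatorname{vol}C_j}{\operatorname{vol}C_{j-1}}\le\frac{4\alpha n}{8d\alpha}\le\frac12 .$$

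By (6), $|\phi_i|\le5\Gamma$ on $C_0$, so $C_j$ contains $\frac{\alpha}{2\Gamma}C_0$. Thus $2^{-j}\ge(\alpha/(2\Gamma))^d$, and the procedure stops within $N$ rounds.

*Correctness.* At stopping, $\|W^{\pi_f}-W_f\|\le\tau$ with $\tau=11d\Gamma\alpha$. Apply Lemma 2 conditionally on the history before each round, and take a union bound. Except with the stated probability, the last model satisfies $\|W_f-W_{f^*}\|\le\epsilon$. We may assume $\tau\le\epsilon$, since otherwise the stated probability exceeds one. Using $R\le0$ and (6), we conclude that

$$V^{\pi_f}\ge W^{\pi_f}\ge W_f-\epsilon\ge W_{f^*}-2\epsilon\ge V^*-3\epsilon .\qquad\square$$
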